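# Optimal Condition-Based Complexity of Conic Optimization with Projection Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conic program

$$CP(d):\quad \text{maximize } c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\in K,$$

with $m$ equations, $n$ variables and data $d=(A,b,c)$ of norm one. The cone $K$ is known only through an oracle and a given inscribed ball of relative radius $1/(2\sqrt n)$. Let $k=\min\{m,n-m\}\ge 21$, and let $\bar C\ge 8n$ bound Renegar's condition number $\mathcal C(d)$.

Suppose that each call returns the exact projection of a point onto $K$, together with all derivatives of the projection map there. We prove that deterministic algorithms need $\Theta(k\ln(\bar C/\epsilon))$ calls to find an $\epsilon$-optimal solution, once $\max\{\bar C,1/\epsilon\}\ge n^{50}$. The lower bound holds for self-dual cones. In this model, therefore, no deterministic splitting or semismooth Newton method improves on cutting planes by more than a constant factor.

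If a call may minimize over $K$ any strongly convex function with condition number at most $\sigma$, the complexity is $\Theta(k\ln(1/(\epsilon\sqrt\sigma)))$, for $\bar C=8n$ and $\epsilon\sqrt\sigma\le n^{-22}$. Randomized algorithms that use Euclidean projections, without derivatives, need $\Omega(k\ln(1/\epsilon)/\ln k)$ calls for $\epsilon\le k^{-48}$, even when $\mathcal C(d)\le 64$.

**AMS Subject Classification:** 90C25, 90C60, 68Q17

**Keywords:** Conic Optimization, Oracle Complexity, Conditioning, Projection Methods, Self-Dual Cones

## 1 Introduction

Consider the dual pair

$$CP(d):\ \max\{c^Tx\mid Ax=b,\ x\in K\},\qquad CD(d):\ \min\{b^Ty\mid A^Ty-c\in K^*\}.$$

Here $A$ is an $m\times n$ matrix, $K\subset\mathbb R^n$ is a regular cone (closed, convex, pointed, with interior), and $K^*$ is its dual cone. We write $z^*(d)$ for the optimal value and put $k=\min\{m,n-m\}$.

Freund and Vera [3] proved that the ellipsoid algorithm solves such problems with $O(n^2\ln(\mathcal C(d)/\epsilon))$ separation cuts, up to a cone constant inside the logarithm. To test optimality, they proposed running it on $CD(d)$ as well, with a separation oracle for $K^*$. Better cutting-plane methods reduce $n^2$ to $n$; see [6].

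Does the product of the dimension and $\ln(\mathcal C(d)/\epsilon)$ measure the difficulty of conic optimization, or only the weakness of a separation cut? Conic algorithms commonly use much more than cuts. Splitting methods project exactly onto $K$ and $K^*$. Semismooth Newton methods also differentiate the projection. The proximal method of multipliers minimizes an augmented Lagrangian over $K$. Each of these operations solves an optimization problem over the whole cone, and the classical lower bounds for separation oracles do not apply to them.

We show that the product persists for all of these operations. The results, stated precisely in Section 4, are as follows.

* Suppose a deterministic algorithm may minimize over $K$ any strongly convex function with condition number at most $\sigma$, and receives all local sensitivity information. For $k\ge21$, $\bar C\ge 8n$ and $\Lambda=\max\{\bar C,1/\epsilon\}$, it needs at least
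$$\left\lfloor\frac{k-1}{16}\right\rfloor\left\lfloor\log_{256}\frac{\Lambda}{n^{11}\sqrt\sigma}\right\rfloor$$
calls on some instance with $\mathcal C(d)\le\bar C$ and $K=K^*$. Euclidean projection is the case $\sigma=1$.
* A cutting-plane method matches this bound in the ranges given in the abstract.
* For Euclidean projections without derivatives, randomization can improve the bound $k\ln(1/\epsilon)$ by at most a factor $O(\ln k)$ when $\epsilon\le k^{-48}$.

One consequence is an unconditional comparison with interior-point methods. For $m=\lfloor n/2\rfloor$ and $\epsilon\le n^{-22}$, there are instances on which a barrier method uses $O(\sqrt n\ln(1/\epsilon))$ gradient and Hessian evaluations, while every deterministic method based on the projection and its derivatives needs $\Omega(n\ln(1/\epsilon))$ calls. All of our lower bounds concern cones given by an oracle. They say nothing about a cone that is known explicitly, such as the semidefinite cone.

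The closest earlier results are of two kinds. For subgradient and separation oracles, the bound $\Omega(n\ln(1/\epsilon))$ is due to Nemirovskii and Yudin [10], and Freund and Vera [5] related separation lower bounds to geometry and conditioning. Recent near-quadratic bounds [7, 17] concern the weaker value and membership oracles. For proximal and resolvent oracles, lower bounds were proved by Woodworth and Srebro [18] and by Park and Ryu [13]; see also Ouyang and Xu [12]. These require the dimension to exceed the number of calls, so they do not produce the product of dimension and logarithm.

We borrow several ideas. Affine pieces of geometrically decreasing slope, and hard problems nested inside one another, come from [10]. The extension of a cone to a self-dual one is from Barker and Foran [1]. Conditional invariance of a random matrix was used for linear systems by Braverman et al. [2]. The upper bound combines standard tools [10, 16], and for $\sigma=1$ it is essentially known; compare [9]. The main new ingredient is an adversary that hides the primal and dual solutions simultaneously, inside one self-dual cone.

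Section 2 defines the oracles. Section 3 reviews the center-of-gravity method and turns each query into a local inspection of the cone. Section 4 contains the complexity results, and Section 5 discusses their consequences. The two main lemmas are proved in Section 6.

We close this section by recalling Renegar's condition number [14]. Norms are Euclidean unless marked otherwise, and $\|d\|=\max\{\|A\|,\|b\|,\|c\|\}$. Let $\mathcal F$ be the set of data for which both $CP(d)$ and $CD(d)$ are feasible, and let $\rho(d)$ be the distance from $d$ to the boundary of $\mathcal F$. Then $\mathcal C(d)=\|d\|/\rho(d)$.

## 2 Notation and the Oracle Model

We write $e$ for a vector of ones and $B(x,r)$ for a closed ball. An *$\epsilon$-optimal solution* is a feasible $x$ with $c^Tx\ge z^*(d)-\epsilon$. Throughout, $0<\epsilon\le1$.

For fixed $m$ and $n$, let $\mathcal P(\bar C,\beta)$ be the class of instances $(d,K,\bar x)$ with

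$$\|d\|=1,\qquad d\in\mathcal F,\qquad \mathcal C(d)\le\bar C,\qquad \|\bar x\|=1,\qquad B(\bar x,\beta)\subset K.$$

The best possible $\beta$ is the coefficient of linearity of $K^*$ used in [3]. An algorithm receives $d,\bar x,\beta,\bar C$ and $\epsilon$. We count only its oracle calls.

**Definition 2.1** *A $\sigma$-query is a function $\varphi:\mathbb R^n\to\mathbb R$ with $\nabla\varphi(0)\ne0$ that, for some $\mu>0$, is $\mu$-strongly convex and has a $\sigma\mu$-Lipschitz gradient. The $\sigma$-oracle returns the minimizer of $\varphi$ over $K$. The local $\sigma$-oracle returns the germ at $\zeta=0$ of the map*

$$\zeta\mapsto\arg\min_{x\in K}\{\varphi(x)+\zeta^Tx\}.$$

Two maps have the same germ if they agree near $0$, so the germ determines all ordinary and generalized derivatives. Nothing is lost for the $\sigma$-oracle by excluding $\nabla\varphi(0)=0$, since the minimizer is then $0$. The local oracle needs the exclusion, because the germ at the apex would disclose the entire cone.

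The choice $\varphi(x)=\|x-\pi\|^2$ gives the projection $\Pi_K(\pi)$. It also gives $\Pi_{K^*}(-\pi)=\Pi_K(\pi)-\pi$, and hence separation oracles for both cones. Other quadratics give projections in any ellipsoidal norm of skewness at most $\sigma$.

**Proposition 2.1** *Suppose that $\|d\|=1$, $AA^T=I$ and $0<r\le1\le R$. Let $\hat x,\hat y$ have norm at most $R$ and satisfy $A\hat x=b$, $B(\hat x,r)\subset K$ and $B(A^T\hat y-c,r)\subset K^*$. Then $\mathcal C(d)\le4R/r$.*

**Proof:** A data perturbation of norm at most $r/(4R)$ changes the dual slack by at most $r/2$, so $\hat y$ stays feasible. It creates a residual of norm at most $r/2$ at $\hat x$. The perturbed matrix has singular values at least $3/4$, so a step of length at most $2r/3$ removes this residual. ∎

For $0<\theta\le1/(18n)$, define the narrowed orthant

$$O_\theta=\{x\mid x_i\ge\theta e^Tx\text{ for all }i\}\subset\mathbb R^n_+ .$$

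It contains $B(e,1/2)$ and the vectors $\theta e+(1-n\theta)e_i$. Hence every $x\in O_\theta^*$ satisfies

$$e^Tx\ge0,\qquad x_i\ge-2\theta e^Tx,\qquad \|x\|_1\le2e^Tx. \tag{1}$$

Let $\mathcal K_\theta$ be the family of self-dual cones that contain $O_\theta$. Each of them lies in $O_\theta^*$.

## 3 The Center-of-Gravity Method, and a Transformed Query

### 3.1 The Center-of-Gravity Method

We use the following classical result; see [10].

**Center-of-Gravity Theorem** *Let $f$ be a convex function on a ball in $\mathbb R^k$, with $\max f-\min f\le V$. For $0<\gamma\le 1/2$, a point whose value is within $\gamma V$ of the minimum can be found with $O(k\ln(1/\gamma))$ evaluations of $f$ and a subgradient.*

**Proposition 3.1** *Let $f$ be convex with a $\lambda$-Lipschitz gradient on $B(0,2R)\subset\mathbb R^k$, and let $\Gamma^2=\lambda R^2/\tau>1$. Suppose that $\|\nabla f\|\le\sqrt{\lambda\tau}$ somewhere in the ball. Then $O(k\ln(2\Gamma))$ evaluations yield a point $v$ in the ball with*

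$$\nabla f(v)^T(v-v')\le\tau\quad\text{for all }v'\in B(0,2R). \tag{2}$$

**Proof:** The gradient has norm at most $5\lambda R$ on the ball, so we may take $V=20\lambda R^2$. If (2) fails at $v$, moving the fraction $\tau/(16\lambda R^2)$ of the way to $v'$ lowers $f$ by more than $\tau^2/(32\lambda R^2)$. Thus $\gamma=1/(640\Gamma^4)$ suffices. ∎

### 3.2 Queries as Probes

Fix $0<\delta\le1/2$. A *probe* at a unit vector $v$ returns the set $K\cap B(v,\delta)$. For cones near the orthant, one probe answers any $\sigma$-query.

**Lemma 3.1** *Suppose that $\theta\le\delta^2/(16n\sqrt\sigma)$. For every $\sigma$-query $\varphi$ there is a unit vector $v$, independent of the cone, with the following property. Any two cones in $\mathcal K_\theta$ that agree on $B(v,\delta)$ give the same answer to $\varphi$ under the local $\sigma$-oracle.*

**Proof:** Scale $\varphi$ so that $\mu=1$. Let $x$ minimize $\varphi$ over $K\in\mathcal K_\theta$ and put $y=\nabla\varphi(x)$, so that $y\in K$ and $x^Ty=0$. Let $(x_0,y_0)$ be the corresponding pair for $\mathbb R^n_+$, and put

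$$R=\max\{\|x_0\|,\|y_0\|/\sqrt\sigma\},\qquad E=(x-x_0)^T(y-y_0).$$

We have $R>0$ because $\nabla\varphi(0)\neq0$. Strong convexity and co-coercivity give $\|x-x_0\|^2\le E$ and $\|y-y_0\|^2\le\sigma E$. By (1),

$$E=-x^Ty_0-x_0^Ty\le2n\theta\left(\|x\|\|y_0\|+\|x_0\|\|y\|\right)\le\frac{\delta^2}{4}R(R+\sqrt E).$$

It follows first that $\sqrt E\le R$, and then that $\sqrt E<\delta R$.

Suppose that $R=\|x_0\|$, and take $v=x_0/\|x_0\|$. For both cones, the minimizer lies in the interior of $B(x_0,\delta\|x_0\|)$. It stays there when a small term $\zeta^Tx$ is added to $\varphi$. The cones agree on this ball, so the two minimizers coincide for all small $\zeta$.

Otherwise take $v=y_0/\|y_0\|$. Now $y$ lies in the interior of $B(y_0,\delta\|y_0\|)$. For the perturbed query, the vector $y=\nabla\varphi(x)+\zeta$ minimizes the strongly convex function $\varphi^*(y-\zeta)$ over $K^*=K$. The same argument shows that $y$ is the same for both cones when $\zeta$ is small. So is $x=\nabla\varphi^*(y-\zeta)$. ∎

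## 4 Complexity Results

The lower bounds rest on two lemmas, which are proved in Section 6.

**Lemma 4.1** *Let $n=p+q\ge42$, and let $H,T$ be positive integers with $16T\le\min\{p,q\}$. Let*

$$\delta=2^{-H}n^{-3},\qquad 0<\theta\le\frac1{18n},\qquad \omega=\frac{64^{-H}\theta}{2n}.$$

*There is a rule for answering $HT$ adaptively chosen probes so that all the answers are correct for two cones $K^+,K^-\in\mathcal K_\theta$ with*

$$x^+=(u^*,-\omega e)\in K^+,\qquad x^-=(-\omega e,w^*)\in K^-,$$

*where $u^*\in\mathbb R^p$ and $w^*\in\mathbb R^q$ are probability vectors.*

**Lemma 4.2** *Let $k\ge21$ and let $L$ be a positive integer. There are fixed $d,\bar x$ and a random pair of cones $(K_1,K_2)$ such that:*

*(i) both instances $(d,K_i,\bar x)$ belong to $\mathcal P(64,1/13)$;*

*(ii) their optimal values differ by more than $2k^{-48L}$;*

*(iii) any deterministic algorithm that makes at most $\frac L2\lfloor\frac{k-3}{14}\rfloor$ Euclidean projections receives the same answers from both cones with probability at least $9/10$.*

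**Theorem 4.1** *Suppose that $k\ge21$, $\sigma\ge1$, $\bar C\ge8n$ and $\beta\le1/(2\sqrt n)$, and let $\Lambda=\max\{\bar C,1/\epsilon\}$. Consider a deterministic algorithm that uses the local $\sigma$-oracle and finds an $\epsilon$-optimal solution of every instance in $\mathcal P(\bar C,\beta)$ with $K=K^*$. On some such instance it makes at least*

$$\left\lfloor\frac{k-1}{16}\right\rfloor\left\lfloor\log_{256}\frac{\Lambda}{n^{11}\sqrt\sigma}\right\rfloor$$

*calls.*

**Proof:** Call the two factors $T$ and $H$. We may assume that $H\ge1$. In Lemma 4.1 take $\theta=\delta^2/(16n\sqrt\sigma)$, so that

$$\omega=\frac{256^{-H}}{32n^8\sqrt\sigma}\ge\frac{n^3}{32\Lambda}>\frac{8\sqrt n}{\Lambda}. \tag{3}$$

Suppose that the algorithm always makes fewer than $HT$ calls. Give it $\bar x=e/\sqrt n$ and the data specified below. For each query, make the probe of Lemma 3.1, answer the probe by Lemma 4.1, and answer the query using any cone in $\mathcal K_\theta$ that is consistent with the probes so far. When the algorithm outputs $x$, probe at $x/\|x\|$, and choose any remaining probes arbitrarily. The resulting run is the algorithm's run on both $K^+$ and $K^-$.

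Write vectors as $(u,z)\in\mathbb R^p\times\mathbb R^q$.

*Case 1: $\Lambda=1/\epsilon$.* Take $q=m$ and the problem

$$\max\{-e^Tz/\sqrt q\ \mid\ e^Tu/\sqrt p=1,\ Fz=0,\ (u,z)\in K\}, \tag{4}$$

where the $q-1$ rows of $F$ are an orthonormal basis of $e^\perp$. Then $\|d\|=1$ and $AA^T=I$. The point $e/\sqrt p$ is feasible, and $\hat y=(\sqrt{p/q},0)$ has dual slack $e/\sqrt q$. Proposition 2.1, with $R=\sqrt n$ and $r=1/(2\sqrt n)$, gives $\mathcal C(d)\le8n$ for both cones.

For $K^+$, the point $\sqrt p\,x^+$ is feasible with value $\omega\sqrt{pq}$. For $K^-$, the vector $\sqrt q\,x^-$ is a feasible dual slack with value $-\omega\sqrt{pq}$. Since $\omega>\epsilon$, no point is $\epsilon$-optimal for both cones. This is a contradiction.

*Case 2: $\Lambda=\bar C$.* Take $q=m-1$, $c=0$ and the constraints

$$e^Tu/\sqrt p=1,\qquad z=0,\qquad (u,z)\in K. \tag{5}$$

The cone $K^+$ contains the ball of radius $\omega/2$ about $x^++\omega e=(u^*+\omega e,0)$. Multiplying this center by $\sqrt p/(1+p\omega)\ge1$ gives a feasible point of norm at most $\sqrt n$. The vector $e/\sqrt n$ is the dual slack of a unit vector $\hat y$. By Proposition 2.1 and (3), the instance with $K^+$ has $\mathcal C(d)\le8\sqrt n/\omega\le\bar C$.

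The output $x$ is therefore feasible for $K^+$. Since we probed at $x$, it also lies in $K^-$. But $x^Tx^-=-\omega\sqrt p<0$, which is impossible in a self-dual cone. ∎

**Theorem 4.2** *Let $k\ge1$, $\sigma\ge1$ and $\Gamma=5832\,\bar C^6/(\beta\epsilon\sqrt\sigma)$. A deterministic algorithm finds an $\epsilon$-optimal solution of every instance in $\mathcal P(\bar C,\beta)$ with $O(k\ln(2\Gamma))$ calls to the $\sigma$-oracle if $\Gamma>1$, and with at most one call if $\Gamma\le1$.*

**Proof:** Put $R=9\bar C^2$, $\eta=\epsilon/(4R)$ and $\tau=\beta\eta/2$, so that $\Gamma=R^2/(\tau\sqrt\sigma)$. Let $b'=b-\eta A\bar x$. The data $(A,b',c)$ lie in $\mathcal F$ and have condition number at most $3\bar C$. By Theorem A.1 they have optimal solutions $x^*,y^*$ of norm at most $R$, with a common value $z'$. Weak duality gives $z^*(d)\le b^Ty^*\le z'+\epsilon/4$.

Since $\rho(d)>0$, the matrix $A$ has full row rank. Multiply the equations by $(AA^T)^{-1/2}$. This makes $AA^T=I$ and does not increase $\|y^*\|$. Let the rows of $Z$ be an orthonormal basis of $\ker A$, and put $v^*=Zx^*$. For parameters $\mu>0$ and $M=\sigma\mu$, define

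$$\psi(v,y)=\min_{x\in K}\left\{-c^Tx+y^Tr+\tfrac M2\|r\|^2+\tfrac\mu2\|s\|^2\right\},\qquad r=Ax-b',\quad s=Zx-v.$$

One call finds the minimizer $x$. The function $\psi$ is convex in $v$, with $\mu$-Lipschitz gradient $-\mu s$. It is concave in $y$, with $(1/M)$-Lipschitz gradient $r$. Dual feasibility of $y^*$, and the optimality condition for $x$ tested at $x^*$, give

$$(y^*)^Tr\ \ge\ c^Tx-z'\ \ge\ \left[y^Tr+M\|r\|^2\right]+\left[\mu\|s\|^2+\mu s^T(v-v^*)\right]. \tag{6}$$

Call $(v,y)$ *good* if the first bracket is at least $2R\|r\|-\tau$ and the second is at least $-\tau$. For a good pair, (6) gives $\|r\|\le2\tau=\beta\eta$ and $c^Tx\ge z'-2\tau$. Then $x-A^Tr+\eta\bar x$ is feasible for $CP(d)$, and its value is at least $z'-3\eta\ge z^*(d)-\epsilon$. It remains to find a good pair.

The first requirement holds automatically if $y=0$ and $M\ge R^2/\tau$. The second holds automatically if $v=0$ and $\mu\le\tau/R^2$. If $\Gamma\le1$, both can be arranged at once, and one call suffices. So suppose that $\Gamma>1$.

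* If $k=m$, fix $v=0$ and $\mu=\tau/R^2$, and let $f=-\psi(0,\cdot)$ and $\lambda=1/M$. Condition (2) implies the first requirement. At $y=y^*$, (6) gives $M\|r\|^2\le\tau$.
* If $k=n-m$, fix $y=0$ and $M=R^2/\tau$, and let $f=\psi(\cdot,0)$ and $\lambda=\mu$. Condition (2) implies the second requirement. At $v=v^*$, (6) gives $\mu\|s\|^2\le\tau$.

In both cases $\lambda R^2/\tau=\Gamma^2$, and $\|\nabla f\|\le\sqrt{\lambda\tau}$ at the indicated point. Proposition 3.1 completes the proof. ∎

Comparing the two theorems gives the following.

**Corollary 4.1** *Let $k\ge21$, $\bar C\ge8n$ and $\beta=1/(2\sqrt n)$. With either the $\sigma$-oracle or the local $\sigma$-oracle, the deterministic complexity of $\mathcal P(\bar C,\beta)$ is:*

*(i) $\Theta(k\ln(\bar C/\epsilon))$, if $\Lambda\ge n^{50}$ and $1\le\sigma\le\Lambda$;*

*(ii) $\Theta(k\ln(1/(\epsilon\sqrt\sigma)))$, if $\bar C=8n$ and $\epsilon\sqrt\sigma\le n^{-22}$.*

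*The implied constants are absolute.*

**Theorem 4.3** *Let $k\ge21$. Suppose that a randomized algorithm makes at most $N$ Euclidean projections and, for each instance in $\mathcal P(64,1/13)$, finds an $\epsilon$-optimal solution with probability at least $2/3$. Then*

$$N\ge\frac12\left\lfloor\frac{k-3}{14}\right\rfloor\left\lfloor\frac{\ln(1/\epsilon)}{48\ln k}\right\rfloor .$$

**Proof:** Let $L$ be the last factor, and assume that $L\ge1$. Run the algorithm on $K_1$ or $K_2$ from Lemma 4.2, chosen by a fair coin. By (ii), no output is correct for both cones. If $N$ were smaller than claimed, (iii) would bound the probability of success by $\frac1{10}+\frac12\cdot\frac9{10}<\frac23$. ∎

## 5 Other Issues: Barrier Methods; Infeasibility; Proximal Oracles; Open Cases

**Comparison with Barrier Methods.** Every regular cone in $\mathbb R^n$ has a self-concordant barrier with parameter $O(n)$ [11]. Add to (4) the constraint $e^Tz\le2q/\sqrt p$, which does not change the optimum. By (1), the feasible set then has inner and outer radii between $n^{-O(1)}$ and $n^{O(1)}$ about the known point $e/\sqrt p$. Path following [11, 15] solves the problem with $O(\sqrt n\ln(n/\epsilon))$ evaluations of the gradient and Hessian of the barrier. For $m=\lfloor n/2\rfloor$ and $\epsilon\le n^{-22}$, this is smaller than the bound of Theorem 4.1 with $\sigma=1$ by a factor of order $\sqrt n$.

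**Approximately Feasible Output.** Splitting methods usually return points that are only nearly feasible. This does not help on (4). Suppose that $\|Ax-b\|\le\epsilon$ and $\mathrm{dist}(x,K^-)\le\epsilon$. The dual solution used in Case 1 has norm at most $2\sqrt n+1$, and its slack has norm at most $2\sqrt n$. Hence $c^Tx\le-\omega+5\sqrt n\,\epsilon<0$ by (3), whereas the optimal value for $K^+$ exceeds $\epsilon$.

**Testing for Infeasibility.** In Case 2, the vector $x^-+\frac\omega2e$ equals $A^Ty$ for some $y$ with $\|y\|\le2$ and $b^Ty\le-\omega/2$. The ball of radius $\omega/4$ about it lies in $K^-$. Thus $y$ certifies the infeasibility of (5) under every perturbation smaller than $\omega/8$, and the infeasible instance also has $\mathcal C(d)\le\bar C$. The bound of Theorem 4.1, with $\Lambda=\bar C$, therefore holds for merely deciding feasibility.

**Proximal Oracles.** Take $p=q=k$ and $\sigma=1$. Consider minimizing the 1-Lipschitz convex function $f=\mathrm{dist}(\cdot,K)$ over the known simplex $\{(u,0)\mid u\ge0,\ e^Tu=1\}$. One projection gives the value of $f$ and its proximal point for every step size. The minimum is $0$ for $K^+$ and at least $\omega/2$ for $K^-$. So for $\epsilon\le k^{-20}$, deterministic methods need $\Omega(k\ln(1/\epsilon))$ calls to an exact proximal oracle for $f$.

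**Open Cases.** We do not know whether the factor $\ln k$ in Theorem 4.3 can be removed. That theorem also does not cover randomized algorithms that differentiate the projection or use $\sigma>1$.

## 6 Technical Lemmas and Proofs

### 6.1 Proof of Lemma 4.1

Call two vectors *compatible* if their inner product is nonnegative. Every pairwise compatible set lies in a self-dual cone [1]. Indeed, by Zorn's lemma it lies in a maximal pairwise compatible set $S$, and maximality forces $S=S^*$. We will grow a pairwise compatible set $S$, starting from $S=O_\theta$.

**Two shrinking simplices.** Number the probes $t=0,\dots,HT-1$. Time $t$ belongs to epoch $h=\lfloor t/T\rfloor$. Put

$$\alpha_h=\frac{64^{-h}\theta}{2n},\qquad a_t=3-\frac{t-hT}{T}.$$

Thus $\omega=\alpha_H$ and $2+1/T\le a_t\le3$.

Each step will be either a *$u$-step* or a *$z$-step*. We describe the data for $u$-steps, which live in $\mathbb R^p$. The data for $z$-steps are defined in the same way in $\mathbb R^q$.

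In epoch $h$ we have a scale $r_h=2^{-h}/(2p)$, a base point $l^h$, and the linear coordinates

$$\xi^h(u)=\frac{u-(e^Tu)\,l^h}{r_h}.$$

Initially $l^0=e/(2p)$. A $u$-step at time $t$ selects an index $i_t$. Let $I_t$ be the set of indices selected by the $u$-steps of the current epoch, up to and including time $t$, and let $\mathbf 1_{I_t}$ be its indicator vector. Define

$$P_t=\{u\mid e^Tu=1,\ \xi^h(u)\ge8\cdot\mathbf 1_{I_t}\}.$$

If epoch $h$ ends with index set $I$, put

$$l^{h+1}=l^h+r_h\left(8\cdot\mathbf 1_I+\left(\tfrac12-\tfrac{8|I|}{p}\right)e\right).$$

Since $|I|\le T\le p/16$, the coefficient of $e$ is nonnegative. By induction, $1-e^Tl^h=pr_h$. Hence the sets $P_t$ are nonempty and nested, and their points satisfy $u\ge e/(2p)$. Moreover,

$$\min_i\xi^h_i(u)\le1\ \text{ if } e^Tu=1,\qquad\qquad 0\le l^{h'}-l^h\le17r_he\ \text{ if }h'>h. \tag{7}$$

A $u$-step at time $t$ defines $g_t\in\mathbb R^p$ by

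$$g_t^Tu=\alpha_h\left(\xi^h_{i_t}(u)-a_t\,e^Tu\right).$$

We also put $g_\infty=-\omega e$. Since $\alpha_h(3+1/r_h)\le\theta$, all of these vectors satisfy $\|g_t\|_\infty\le\theta$.

Let $D_t\subset\mathbb R^q$ and $f_t\in\mathbb R^q$ be the analogues of $P_t$ and $g_t$ for $z$-steps. Let $P_\infty$ and $D_\infty$ be the final simplices. The *pieces* of a $u$-step are the vectors $(g_t,w)$ with $w\in D_t$. The pieces of a $z$-step are the vectors $(u,f_t)$ with $u\in P_t$.

**The rule.** Let $B=B(v,\delta)$ be the ball probed at time $t$.

1. If $B$ meets $O_\theta^*$, choose a point $x^\circ=(u^\circ,z^\circ)$ in the intersection. If $e^Tu^\circ\ge e^Tz^\circ$, make a $u$-step with $i_t$ minimizing $\xi_i^h(u^\circ)$. Otherwise make the corresponding $z$-step. If $B$ misses $O_\theta^*$, make a $u$-step with $i_t=1$.
2. Add the pieces of this step to $S$.
3. Answer with $W_t=S^*\cap B$, and then add $W_t$ to $S$.

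At the end, choose $u^*\in P_\infty$ and $w^*\in D_\infty$. We regard $x^+=(u^*,f_\infty)$ and $x^-=(g_\infty,w^*)$ as pieces with time $\infty$.

We will show that $S\cup\{x^+\}$ and $S\cup\{x^-\}$ are each pairwise compatible. They then extend to cones $K^+,K^-\in\mathcal K_\theta$. Any self-dual cone that contains $S$ also lies in $S^*$, so it meets the ball probed at time $t$ in exactly $W_t$. This will prove the lemma.

**A bound on later pieces.** Let $s$ be a time in epoch $h$, and let $t>s$ be a $u$-step or $\infty$. Let $e^Tu=1$ and $\xi=\min_i\xi_i^h(u)$. We claim that

$$g_t^Tu\ge\alpha_h(\xi-a_s+1/T). \tag{8}$$

If $t$ is in epoch $h$, this follows from $a_t\le a_s-1/T$. If $t$ is in a later epoch $h'$, then (7) gives $\xi_i^{h'}(u)\ge2^{h'-h}(\xi-17)$ for all $i$. As $\xi\le1$, we obtain

$$g_t^Tu\ge\alpha_h\frac{\xi-19}{32}\ge\alpha_h(\xi-2).$$

Also $g_\infty^Tu\ge-\alpha_h\ge\alpha_h(\xi-2)$. Since $a_s-1/T\ge2$, this proves (8). The same bound holds for $f_t$.

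**Compatibility.** By symmetry, it suffices to check the following cases.

*(a) A point $x=(u,z)$ of $O_\theta$.* It is compatible with the rest of $O_\theta$. For a piece $(g,w)$ we have $g^Tu\ge-\theta e^Tx$ and $w^Tz\ge\theta e^Tx$.

*(b) Two pieces $(g,w)$ and $(g',w')$.* Their inner product is at least $-p\theta^2+1/(2q)>0$.

*(c) Pieces $(g_s,w)$ and $(u,f_t)$ with $s<t$.* Let $h$ be the epoch of $s$. Since $u\in P_t\subset P_s$, we have $g_s^Tu\ge(8-3)\alpha_h$. Since $w\in D_s$, its coordinates in epoch $h$ are nonnegative, and (8) gives $f_t^Tw\ge-3\alpha_h$. The sum is positive.

*(d) A point $x=(u,z)$ of $W_s$, where $s$ is a $u$-step in epoch $h$.* The definition of the answers makes $x$ compatible with everything added before $W_s$, and with every later $W_t$. It is compatible with the rest of $W_s$ because $\delta\le1/2$. Only the later pieces remain.

Both $x$ and $x^\circ$ lie in $O_\theta^*\cap B$. By (1), $e^Tx\ge1/4$. Also $e^Tu-e^Tz\ge-2\delta\sqrt n\ge-1/12$, and so

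$$e^Tu\ge e^Tx/3\ge1/12.$$

Consider a piece $(u',f_t)$. The vector $u'-e/(2p)$ is nonnegative and has sum $1/2$. So (1) gives

$$(u')^Tu+f_t^Tz\ge\frac{e^Tu}{2p}-\theta e^Tx-2\theta e^Tx\ge\left(\frac1{6n}-3\theta\right)e^Tx\ge0.$$

Finally, consider a piece $(g_t,w)$ with $t>s$. Put $\bar u=u/e^Tu$ and $\bar u^\circ=u^\circ/e^Tu^\circ$. By (1), $\|\bar u^\circ\|_\infty\le4$. Therefore

$$\|\bar u-\bar u^\circ\|_\infty=\frac{\|u-u^\circ+(e^Tu^\circ-e^Tu)\bar u^\circ\|_\infty}{e^Tu}\le12(2\delta+8\delta\sqrt n)\le101\,\delta\sqrt n\le\frac{r_h}{2T}.$$

The last step uses $r_h\ge2^{-H}/n$, $T\le n/32$ and $n\ge42$. The choice of $i_s$ now gives $\xi^h_{i_s}(\bar u)\le\min_i\xi_i^h(\bar u)+1/T$. By (8), it follows that $g_s^Tu\le g_t^Tu$.

Since $w\in D_t\subset D_s$, the vector $(g_s,w)$ was in $S$ when $W_s$ was formed. Hence

$$g_t^Tu+w^Tz\ge g_s^Tu+w^Tz\ge0.$$

This completes the proof. ∎

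### 6.2 Proof of Lemma 4.2

We begin with a lower bound for a random linear system. Let $e_1$ denote the first unit vector.

**Lemma 6.1** *Let $\nu\ge4$ be even, and let $U$ be Haar distributed on $SO(\nu)$. Suppose that a procedure makes fewer than $\nu$ adaptively chosen products with $U$ or $U^T$. Let $Y$ be the span of the inputs to $U$ and the outputs of $U^T$. Then*

$$\Pr\left[\ \|\tfrac12(I-U)u-e_1\|\le t\ \text{ for some }u\in Y\ \right]\le t\sqrt\nu .$$

**Proof:** The transcript determines $U$ on $Y$, so it determines the event. Suppose first that $U$ is Haar distributed on $O(\nu)$. By invariance and induction on the number of products, its conditional law given the transcript is uniform over the orthogonal extensions of $U|_Y$. Since $\dim Y<\nu$, the sign $\det U$ is independent of the transcript. The event therefore has the same probability when $\det U=1$ as when $\det U=-1$.

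In the second case $U$ has a fixed unit vector $y$, because $\nu$ is even. Choose $y$ uniformly among such vectors. By invariance under conjugation, $y$ is uniform on the sphere. As $y^T(I-U)=0$, the event implies $|y_1|\le t$, which has probability at most $t\sqrt\nu$. ∎

**The instances.** Write $x=(x_1,x_2,x_3)$, where $x_1,x_2$ are scalars and $x_3=(u,z)\in\mathbb R^{n-m-1}\times\mathbb R^{m-1}$. Let $E=\{(u,z)\mid z=0\}$. For a convex function $G$ with $4\|v\|^2\le G(v)\le4\|v\|^2+1$, define

$$K(G)=\{(x_1,x_2,x_1v)\mid x_1\ge0,\ x_2\ge x_1G(v)\}.$$

Its dual cone is

$$K(G)^*=\{(y_1,y_2,-y_2g)\mid y_2\ge0,\ y_1\ge y_2G^*(g)\}.$$

The problem is to maximize $-x_2$ subject to $x_1=1$, $z=0$ and $x\in K(G)$. Its optimal value is $-\min_EG$. We have $B((1,3,0),1/4)\subset K(G)$ and $B((1,1,0),1/4)\subset K(G)^*$. By Proposition 2.1, every such instance satisfies (i), with $\bar x=(1,3,0)/\sqrt{10}$.

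Let $\nu\ge20$ be the largest even integer below $k$, and put $\kappa=\nu^{-8}$. Let $U_1,\dots,U_L$ be independent and Haar distributed on $SO(\nu)$. Let $u',z'$ denote the first $\nu$ coordinates of $u,z$, and set

$$M_j(u,z)=\tfrac12(I-U_j)u'+\tfrac12(I+U_j)z'.$$

Then $M_jM_j^T=I$, so $M_j^TM_j$ is an orthogonal projection.

Put $s_j=\kappa^{2j+1}$ and $\lambda_j=\kappa^2(\kappa^5/8)^j$. We define points $v_j\in E$, affine functions $\ell_j$ that are constant on $E$, and quadratics

$$F_j(v)=\ell_j(v)+4\lambda_j\|v-v_j\|^2/s_j^2.$$

Start with $v_0=0$ and $\ell_0=0$, so that $F_0=4\|v\|^2$. For $j=1,\dots,L$, use the local coordinate $w=(v-v_{j-1})/s_{j-1}$, in which $F_{j-1}=\ell_{j-1}+4\lambda_{j-1}\|w\|^2$, and put

$$Q_j(v)=\ell_{j-1}(v)+\lambda_{j-1}\left(16/\kappa+\|M_jw-e_1\|^2+\kappa\|w\|^2\right).$$

Let $v_j$ minimize $Q_j$ on $E$, and let $w_j$ be its local coordinate. Let $\ell_j$ be the tangent function of $Q_j$ at $v_j$, plus $\chi_j\kappa^2\lambda_{j-1}$. Here $\chi_j=1$ for $j<L$, and $\chi_L\in\{1,2\}$. The two values of $\chi_L$ define $K_1$ and $K_2$ as $K(G)$, where

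$$G=\max\{F_0,Q_1,F_1,\dots,Q_L,F_L\}.$$

**Nesting.** Comparison with $w=0$ gives $\|w_j\|\le\kappa^{-1/2}$. With $\Delta=w-w_j$, we have

$$Q_j-F_j=\lambda_{j-1}\left(\|M_j\Delta\|^2+\tfrac\kappa2\|\Delta\|^2-\chi_j\kappa^2\right).$$

These formulas give

$$\{\|w\|^2<4/\kappa\}\subset\{Q_j>F_{j-1}\},\qquad \{Q_j\ge F_{j-1}\}\subset\{\|w\|^2\le18/\kappa\}, \tag{9}$$

$$\{\|\Delta\|^2\le\kappa^2/2\}\subset\{F_j>Q_j\},\qquad \{F_j\ge Q_j\}\subset\{\|\Delta\|\le2\sqrt\kappa\}. \tag{10}$$

The next local coordinate is $\Delta/\kappa^2$, and $18\kappa^3\le\kappa^2/2$. Hence

$$\{F_j\ge Q_j\}\subset\{Q_j>F_{j-1}\},\qquad\{Q_{j+1}\ge F_j\}\subset\{F_j>Q_j\}. \tag{11}$$

So at any point, the values $F_0,Q_1,F_1,\dots$ first increase strictly and then decrease strictly, with at most one tie, at the top.

By (9), $G=F_0$ where $\|v\|^2\ge18\kappa$, and by convexity $G\le72\kappa\le1$ elsewhere. Thus $G$ is admissible. Also $G\ge F_L$, with equality at $v_L$, so $\min_EG=F_L(v_L)$. The two optimal values differ by

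$$\kappa^2\lambda_{L-1}\ge\kappa^{6L-2}>2k^{-48L}.$$

This proves (ii).

**What a projection reveals.** The projection $x$ of $\pi=(\pi_1,\pi_2,\pi_3)$ onto $K(G)$ is characterized by

$$x\in K(G),\qquad y\in K(G)^*,\qquad x^Ty=0,\qquad x-y=\pi.$$

If $x_1=y_2=0$, these conditions hold for every admissible $G$, and the answer reveals nothing. Otherwise there are $v$ and $g\in\partial G(v)$ with $x_3=x_1v$ and $y_3=-y_2g$. When $x_1y_2>0$, this is the equality case of Fenchel's inequality. When one factor vanishes, we may choose the free vector suitably, because $\partial G$ has full domain and full range. Thus

$$x_1v+y_2g=\pi_3. \tag{12}$$

Call $(v,g)$ a *certificate*. If another admissible function has the same value at $v$ and has $g$ as a subgradient there, then its conjugate has the same value at $g$. It therefore gives the same projection.

Fix $j$, write $M=M_j$, and let $G_j=\max\{F_0,Q_1,\dots,F_{j-1},Q_j\}$. For a query $\pi$, put

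$$V=\mathrm{span}\{\pi_3,\ v_{j-1},\ \nabla\ell_{j-1}\},\qquad W=V+M^TMV+\mathrm{span}\{M^Te_1\}.$$

The space $W$ is invariant under $M^TM$. Suppose that $Q_j$ attains the maximum at a certificate $(v,g)$ for $G_j$. By (11), $g$ is then a convex combination of $\nabla Q_j(v)$ and $\nabla F_{j-1}(v)$. So (12) takes the form $(\gamma I+\gamma'M^TM)w\in W$ with $\gamma>0$ and $\gamma'\ge0$, and hence $w\in W$. This has two consequences.

*(A) Given $U_1,\dots,U_{j-1}$, seven products with $U_j$ or $U_j^T$ determine the projection onto $K(G_j)$.*

Six products give $M^TM$ on $V$, and one more gives $M^Te_1$. These determine $W$, together with the values and gradients of $Q_j$ for $w\in W$. Take two matrices consistent with these products. If $Q_j$ attains the maximum at a certificate for one of them, that certificate is valid for the other as well. If this happens for neither matrix, both projections equal the projection onto $K(\max\{F_0,\dots,F_{j-1}\})$.

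*(B) Say that $\pi$ hits level $j$ if $\mathrm{dist}(w_j,W)\le2\sqrt\kappa$. If $\pi$ does not hit level $j$, its projections onto $K(G)$ and $K(G_j)$ agree.*

Let $(v,g)$ be a certificate for $G_j$. If $F_j(v)\ge Q_j(v)$, then $Q_j$ attains the maximum in $G_j$ by (11). Thus $w\in W$, and (10) shows that $\pi$ hits level $j$. So $F_j(v)<Q_j(v)$, and by (11) we have $G=G_j$ near $v$.

**Counting the queries.** Extend the algorithm by arbitrary queries, so that it never stops. Phase $1$ begins with the first query. Phase $j$ ends at its first query that hits level $j$, and phase $j+1$ begins with that same query. By (B), the run up to and including the choice of the first query of phase $j$ depends only on $U_1,\dots,U_{j-1}$. Also by (B), the answers given before phase $L$ ends do not depend on $\chi_L$.

Let $T=\lfloor(k-3)/14\rfloor$. Call phase $j$ *short* if it begins and one of its first $T$ queries hits level $j$. We show that this has probability at most $1/20$, conditionally on $U_1,\dots,U_{j-1}$.

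Simulate $T$ queries of the phase using $K(G_j)$. By (B), the simulation is correct up to the first hit. For each query, make the seven products in (A). Then apply $U_j$ to the $u'$-parts of the seven vectors that span $W$. The total number of products is at most $14T<\nu$.

By Proposition A.1, with probability at least $39/40$ the system $\frac12(I-U_j)u'=e_1$ has a solution of norm at most $40\nu$. In that case, the minimality of $w_j$ gives $\|Mw_j-e_1\|\le40\nu\sqrt\kappa$. The $z$-part of $w_j$ is zero. A hit therefore produces a vector $u'$ in the space $Y$ of Lemma 6.1 with

$$\|\tfrac12(I-U_j)u'-e_1\|\le(40\nu+2)\sqrt\kappa\le41\nu^{-3}.$$

So the phase is short with probability at most $1/40+41\nu^{-5/2}\le1/20$.

By Markov's inequality, with probability at least $9/10$ fewer than $L/2$ phases are short. Each other phase that ends contains at least $T$ queries that do not hit its level, and these queries are distinct for different phases. Phase $L$ then does not end within the first $LT/2$ queries, and the two cones give the same answers to them. This proves (iii). ∎

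## APPENDIX

**1. Solutions of Well-Posed Instances**

**Theorem A.1 (Renegar [14]; see also [4])** *Suppose that $d\in\mathcal F$ and $\rho(d)>0$. Then $CP(d)$ and $CD(d)$ attain their optimal values, these values are equal, and every optimal solution of either problem has norm at most $\mathcal C(d)^2$.*

**2. Eigenvalues of a Random Rotation**

**Proposition A.1** *Let $\nu$ be even and let $U$ be Haar distributed on $SO(\nu)$. The smallest singular value of $\frac12(I-U)$ is less than $t$ with probability at most $\nu t$.*

**Proof:** The eigenvalue angles $\phi\in[0,\pi]$ of $U$ have intensity

$$\frac1\pi\Big(1+2\sum_{i=1}^{\nu/2-1}\cos^2 i\phi\Big)\le\frac\nu\pi;$$

see [8, Chapter 3]. The singular values are $\sin(\phi/2)\ge\phi/\pi$. The expected number of angles below $\pi t$ is at most $\nu t$. ∎
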